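\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\finish}{\hfill$\blacksquare$\par}

\begin{document}

\title{Selecting Scanning Bandwidth by Elimination: A Short Solution of the Linearized Scanner--Invader Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Garnaev, Trappe and Kung in which a Scanner chooses how much spectrum to monitor and an Invader chooses how much to use illegally. For the linearized model, their main theorem states that the Nash equilibrium is unique and lists it in a table of eleven cases. We give a short derivation by elimination. Once the Invader's response is substituted, the Scanner's optimality conditions become a lower and an upper bound on the scanned width, and except at two threshold values the bounds coincide. This gives existence, uniqueness and a closed formula together, whether the Invader's reward depends on bandwidth with certainty or only with a positive probability. At the thresholds the original uniqueness claim can be false. We determine exactly when it is, and find all pure equilibria in those cases too.
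\end{abstract}

\section{Introduction}

Opening licensed spectrum to secondary users makes it necessary to watch for unauthorized ones. Wideband monitoring is expensive, and an intruder can adapt to the monitoring he expects, so the width of the scanned band is a strategic choice. Garnaev, Trappe and Kung \cite{GTK} modeled it by a two-step game between a Scanner and an Invader. Their main result \cite[Theorem~3]{GTK} gives the equilibrium widths in a linearized model, and \cite[Theorem~4]{GTK} extends it to an Invader of unknown type.

The proof in \cite{GTK} intersects two best response curves. It distinguishes three positions of a threshold, splits one of them into three more, and ends with eleven cases. The journal version \cite[Theorem~4]{GT} keeps this proof. For a model with a continuum of types, \cite[Theorem~3]{GT} has a shorter argument based on the monotonicity of the Invader's average response, and expresses the answer through the inverse of that response. More generally, a graphical method for quadratic games on a square is developed in \cite{NM}, and \cite{NA} constructs such a game with a segment of equilibria. Writing solutions of box-constrained problems by means of projections is standard \cite{FP}.

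However, in the scanning game there is no need to examine how the curves meet. We start from the same best responses as \cite{GTK}, rederived in two lines, and eliminate the Invader's variable. This is possible because clipping a number to an interval does not change on which side of an interior point it lies. What remains is a pair of inequalities, $x\ge x_*$ and $x\le x_*$, with $x_*$ explicit. When the threshold is an endpoint of the interval, one inequality disappears. As a result, the unconditional uniqueness asserted in \cite[Theorems~3 and~4]{GTK} and \cite[Theorem~4]{GT} is false. We prove that the tabulated pair is always an equilibrium, and we prove uniqueness for all parameters for which it holds.

The paper proceeds as follows. Section~\ref{s:model} recalls the game. Section~\ref{s:first} covers its first step, for completeness, and Section~\ref{s:second} states the main result. Section~\ref{s:num} gives a numerical example in which uniqueness fails. Section~\ref{s:disc} compares the arguments, and Section~\ref{s:app} contains the proofs, which rely on no outside result.

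\section{Formulation of the Two-Step Scanning Game}\label{s:model}

The model and its notation are those of \cite{GTK}.

\subsection{The First Step: Placing the Bands}

The Scanner and the Invader choose closed subintervals of $[0,1]$ of given lengths $x$ and $y$, respectively. Detection occurs when the intervals meet. The Scanner maximizes its probability and the Invader minimizes it. The value of this game in mixed strategies is denoted by $P(x,y)$.

\subsection{The Second Step: Choosing the Widths}

Let $0<a<b<1/2$ and $a\le c\le b$. The Scanner chooses $x\in[a,b]$ and the Invader chooses $y\in[a,c]$. Their payoffs are
\begin{align*}
v_S(x,y)&=FP(x,y)-V(y)(1-P(x,y))-C_S(x),\\
v_I(x,y)&=U(y)(1-P(x,y))-FP(x,y)-C_I(y).
\end{align*}
Here $F$ is the fine, $U$ and $V$ are the reward and the damage from an undetected intrusion, and $C_S$ and $C_I$ are the players' costs.

The Invader has the payoff $v_I$ with probability $q\in(0,1]$. Otherwise he gains nothing from extra bandwidth and uses the width $a$. The Scanner therefore maximizes
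\[
v_S^E(x,y)=q\,v_S(x,y)+(1-q)\,v_S(x,a).
\]
The case of a known type is $q=1$. A \emph{Nash equilibrium} is a pair $(x,y)$ in which $x$ maximizes $v_S^E(\cdot,y)$ on $[a,b]$ and $y$ maximizes $v_I(x,\cdot)$ on $[a,c]$.

\section{Equilibrium Strategies for the First Step}\label{s:first}

This step is an ambush game of the kind studied by Ruckle \cite{Ru}. Its solution is not used in the proof of the main result.

\begin{Theorem}\label{t:first}
Let $x,y>0$, $x+y\le1$ and $N=\lceil(1-y)/(x+y)\rceil$. Then $P(x,y)=1/N$. It is optimal for the Scanner to choose uniformly among the bands with right endpoints
\[
r_k=\min\{k(x+y),1\},\qquad k=1,\dots,N.
\]
The Invader has $N$ bands whose left endpoints are pairwise more than $x+y$ apart, and a uniform choice from any such family is optimal.
\end{Theorem}

With $M=\lfloor1/(x+y)\rfloor$, we have $N=M$ if $1-(x+y)M\le y$ and $N=M+1$ otherwise. These are the two cases of \cite[Theorem~1]{GTK}. Our proof is the covering and separation argument given there, with the cases merged by treating the Invader as a point. Reductions of this kind appear in Baston and Kikuta \cite{BK}.

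\section{Equilibrium Strategies for the Second Step}\label{s:second}

\subsection{Linearized Model}

Following \cite{GTK}, replace $P(x,y)$ by $x+y$ and take $U(y)=Uy$, $V(y)=Vy$, $C_S(x)=C_Sx$ and $C_I(y)=C_Iy$, with positive constants $U,V,C_S,C_I$. Then
\begin{equation}\label{e:pay}
\begin{split}
v_S(x,y)&=F(x+y)-Vy(1-x-y)-C_Sx,\\
v_I(x,y)&=Uy(1-x-y)-F(x+y)-C_Iy.
\end{split}
\end{equation}
Put
\begin{gather*}
T=\frac{U-F-C_I}{U},\qquad L(x)=\frac{T-x}{2},\\
R=\frac{C_S-F-(1-q)Va}{qV}.
\end{gather*}
For $q=1$ the threshold $R$ equals $(C_S-F)/V$.

\subsection{Equilibrium: Known or Unknown Type of the Invader}

Denote the point of $[\alpha,\beta]$ nearest to $t$ by
\[
[t]_\alpha^\beta=\max\{\alpha,\min\{t,\beta\}\}
=\min\{\beta,\max\{t,\alpha\}\},
\]
and use the same formula for $t=\pm\infty$. Define
\begin{equation}\label{e:star}
\begin{gathered}
x_0=\begin{cases}
+\infty,&R<a,\\
T-2R,&a\le R\le c,\\
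-\infty,&R>c,
\end{cases}\\
x_*=[x_0]_a^b,\qquad y_*=[L(x_*)]_a^c .
\end{gathered}
\end{equation}

\begin{Theorem}\label{t:main}
In the linearized game with $0<q\le1$, a pair $(x,y)\in[a,b]\times[a,c]$ is a Nash equilibrium if and only if $y=[L(x)]_a^c$ and both of the following hold:
\begin{itemize}
\item[(i)] $x\ge x_*$ or $R=c$;
\item[(ii)] $x\le x_*$ or $R=a$.
\end{itemize}
In particular, $(x_*,y_*)$ is always an equilibrium, and it is the only one if $R\notin\{a,c\}$.
\end{Theorem}

\subsection{The Tabular Form and the Threshold Cases}

The statement in \cite{GTK}, with the necessary correction, is obtained by evaluating \eqref{e:star}.

\begin{Corollary}\label{c:table}
Under the assumptions of Theorem~\ref{t:main}:

(a) In every row of Table~\ref{tab}, the listed pair is $(x_*,y_*)$.

(b) The equilibrium is unique except in two situations. If $R=c<L(a)$, all pairs $(x,c)$ with $a\le x\le x_*$ are equilibria. If $R=a>L(b)$, all pairs $(x,a)$ with $x_*\le x\le b$ are equilibria. There are no further equilibria.
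\end{Corollary}

\begin{table}[ht]
\caption{The cases listed in \cite{GTK}. The linearized detection probability is $x+y$.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Case&Position of $R$&Further condition&$x$&$y$\\\hline
$i_1$&&$L(b)<a$&$b$&$a$\\
$i_2$&$R<a$&$a\le L(b)\le c$&$b$&$L(b)$\\
$i_3$&&$c<L(b)$&$b$&$c$\\\hline
$i_4$&&$L(a)<a$&$a$&$a$\\
$i_5$&$R>c$&$a\le L(a)\le c$&$a$&$L(a)$\\
$i_6$&&$c<L(a)$&$a$&$c$\\\hline
$i_7$&&$L(b)\le R\le L(a)$&$T-2R$&$R$\\
$i_8$&&$L(a)\le a$&$a$&$a$\\
$i_9$&$a\le R\le c$&$a<L(a)<R$&$a$&$L(a)$\\
$i_{10}$&&$c<L(b)$&$b$&$c$\\
$i_{11}$&&$R<L(b)<c$&$b$&$L(b)$\\\hline
\end{tabular}
\end{table}

The table has no row for $a\le R<c=L(b)$. There \eqref{e:star} gives $(b,c)$.

\section{Numerical Illustration}\label{s:num}

Take the parameters used in \cite[Section~V]{GTK}: $q=U=V=1$, $a=0.01$, $b=0.3$, $c=0.2$, $C_S=0.4$ and $C_I=0.1$. Then $R=0.4-F$, $T=0.9-F$ and $T-2R=0.1+F$. By Theorem~\ref{t:main}, the equilibria are
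\[
\begin{cases}
(0.01,\ 0.2),&F<0.2,\\
(x,\ 0.2)\text{ for every }x\in[0.01,0.3],&F=0.2,\\
(0.3,\ \max\{0.01,\,0.3-F/2\}),&F>0.2.
\end{cases}
\]

The middle line is a counterexample to unconditional uniqueness, and it can be checked directly from \eqref{e:pay}. For $F=0.2$ we have $v_S(x,0.2)=-0.12$ for every $x$, so the Scanner is indifferent. Also $\partial v_I/\partial y=0.7-x-2y\ge0$ on the whole strategy rectangle, so $y=0.2$ is always a best response.

These equilibria are not payoff equivalent. The Invader receives $0.1-0.4x$, which ranges from $0.096$ down to $-0.02$. Row $i_7$ selects the endpoint $x=0.3$.

\section{Discussion}\label{s:disc}

The earlier arguments locate the equilibrium by comparing $R$ with the Invader's responses at $x=a$ and $x=b$, and then treat each outcome separately. In the monotonicity argument of \cite{GT}, the middle outcome also requires that the response take the value $R$, and take it only once. The latter can fail where the response is flat. The proof of Theorem~\ref{t:main} makes no such comparisons and uses no intermediate value or fixed point theorem. Since it is a chain of equivalences, existence and uniqueness need no separate arguments.

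The same calculation explains the jumps in the Scanner's strategy emphasized in \cite{GTK}. By \eqref{e:star}, $x_*$ is continuous in $F$ and $q$ wherever $R\notin\{a,c\}$. In the example above, the segment of equilibria at $R=c$ fills the jump exactly. As in \cite{GTK}, these conclusions concern the linearized model. We make no claim about the second step with the exact probability $1/N$.

\section{Appendix}\label{s:app}

\subsection{Proof of Theorem~\ref{t:first}}

The band $[r-x,r]$ meets $[t,t+y]$ exactly when the point $t\in[0,1-y]$ lies in the window $[r-x-y,r]$. By the choice of $N$,
\[
(N-1)(x+y)<1-y\le N(x+y).
\]
By the right inequality, the windows ending at $r_1,\dots,r_N$ cover $[0,1-y]$. So the Scanner's strategy detects with probability at least $1/N$. By the left inequality, $N$ equally spaced points from $0$ to $1-y$ are more than $x+y$ apart (take the point $0$ if $N=1$). A window contains at most one point of any family so separated. So the Invader's strategy is detected with probability at most $1/N$. \finish

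\subsection{Proof of Theorem~\ref{t:main}}

From \eqref{e:pay},
\begin{align*}
v_I(x,y)&=-U\,(y-L(x))^2+UL(x)^2-Fx,\\
v_S^E(x,y)&=qV(y-R)\,x+v_S^E(0,y).
\end{align*}
Hence $(x,y)$ is an equilibrium if and only if $y=[L(x)]_a^c$ and
\begin{equation}\label{e:cond}
(y\le R\ \text{ or }\ x=b)\quad\text{and}\quad(y\ge R\ \text{ or }\ x=a).
\end{equation}
For $y=[L(x)]_a^c$ we have
\begin{align*}
y\le R&\iff x\ge x_0\qquad\text{if }R\ne c,\\
y\ge R&\iff x\le x_0\qquad\text{if }R\ne a.
\end{align*}
Indeed, for $R\notin[a,c]$ both lines hold by the choice $x_0=\pm\infty$. For $a\le R<c$, the inequality $[L(x)]_a^c\le R$ is equivalent to $L(x)\le R$, that is, to $x\ge T-2R$. For $a<R\le c$ the same holds with these three inequalities reversed.

Thus the first condition in \eqref{e:cond} is automatic if $R=c$, and otherwise reads $x\ge\min\{x_0,b\}$. The second is automatic if $R=a$, and otherwise reads $x\le\max\{x_0,a\}$. For $x\in[a,b]$ these bounds are $x\ge x_*$ and $x\le x_*$, which gives (i) and (ii). \finish

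\subsection{Proof of Corollary~\ref{c:table}}

(a) In rows $i_1$--$i_6$ the entry $x$ is $x_*$ by definition. In the other rows $L(x_0)=R$. Since $L$ is strictly decreasing, $x_0\in[a,b]$ in row $i_7$, $x_0\le a$ in rows $i_8,i_9$, and $x_0>b$ in rows $i_{10},i_{11}$. So again $x=x_*$. In every row the listed conditions show that the entry $y$ is $[L(x)]_a^c$.

(b) By Theorem~\ref{t:main}, equilibria with $x<x_*$ exist exactly when $R=c$ and $x_*>a$, that is, when $R=c<L(a)$. Every $x\in[a,x_*]$ then occurs. For these $x$ we have $x\le x_0$, so $L(x)\ge c$ and $y=c$. Likewise, equilibria with $x>x_*$ exist exactly when $R=a>L(b)$. Every $x\in[x_*,b]$ then occurs, and $x\ge x_0$ gives $y=a$. \finish

\end{document}
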